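# Nondeterministic Stack RNNs at Bounded Precision: Pointer Machines and the Deterministic Pushdown Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) whose numbers have bounded range and precision is a finite automaton. The nondeterministic stack RNN was designed to escape this limit. It is known to recognize all context-free languages (CFLs), but the proof uses unbounded precision. We determine what it recognizes when every stored number is rounded to a fixed finite set, assuming that sums are accumulated exactly and that the stack's table is either kept normalized or never overflows or underflows. The answer is exactly the languages of real-time pointer machines with immutable memory. This class omits a linear CFL. Yet we prove that it contains the language of every deterministic higher-order pushdown automaton (without collapse), of any order and with unrestricted $\varepsilon$-moves. One transition per input symbol on a single nondeterministic stack therefore suffices for this entire hierarchy, which includes the languages of deterministic embedded pushdown automata. The proof also shows that all of these languages can be recognized in linear time.

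## 1 Introduction

Natural language contains both nested and cross-serial dependencies, and an RNN with finitely many finite-precision cells can track neither to unbounded depth. One remedy is to attach a differentiable stack (Joulin & Mikolov, 2015; Stogin et al., 2020). The renormalizing nondeterministic stack RNN (RNS-RNN) of DuSell & Chiang (2022) goes further, summing over all runs of a weighted pushdown automaton (PDA) whose weights are chosen by an LSTM. DuSell & Chiang (2023) proved that it recognizes every CFL and every finite intersection of CFLs, and they showed that it can learn some cross-serial patterns.

That work leaves two questions open. First, its proofs count exponentially many runs and test whether an exponentially small number is zero. They do not say what the stack contributes at bounded precision, the setting that motivates adding it. Second, they do not say whether the cross-serial examples extend to a whole family of languages relevant to syntax, such as the tree-adjoining or indexed languages.

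We answer the first question for two ways of rounding the computation, and the second for deterministic automata. We begin by proving that bounded-precision RNS-RNNs are equivalent to real-time pointer machines with immutable memory (Theorem 1). The runs of the PDA serve as pointers, and the controller can copy, store, follow and compare them. We then prove that such machines simulate every deterministic higher-order PDA in real time (Theorem 2), although the simulated automaton may make unboundedly many $\varepsilon$-moves between two input symbols. This result also holds in the exact-arithmetic model of DuSell & Chiang (2023).

Finally, an argument of Kim & Park (2026), combined with Theorem 1, shows that bounded-precision RNS-RNNs miss a linear CFL. Bounded-precision superposition stacks already miss a deterministic CFL. At bounded precision, then, the nondeterministic stack loses some of the nondeterministic languages it was designed for, but gains a great deal on deterministic ones.

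## 2 Stack RNNs

### 2.1 Renormalizing nondeterministic stack RNN

We use the model of DuSell & Chiang (2023). At timestep $t$, a one-layer LSTM reads the symbol $w_t$ and the stack reading $\mathbf r_{t-1}$. It updates its state $(\mathbf h_t,\mathbf c_t)$ and emits weights $\Delta[t]=\exp(\mathbf W_{\rm a}\mathbf h_t+\mathbf b_{\rm a})$ for a PDA with states $Q$ and stack alphabet $\Gamma$. Each transition is a push $q,x\to r,xy$, a replacement $q,x\to r,y$, or a pop $q,x\to r,\varepsilon$. Runs are summed by the dynamic program of Lang (1974):

$$
\begin{aligned}
\gamma[i\to t][q,x\to r,y]={}&\mathbb I[i=t-1]\,\Delta[t][q,x\to r,xy]\\
&+\sum_{s,z}\gamma[i\to t-1][q,x\to s,z]\,\Delta[t][s,z\to r,y]\\
&+\sum_{t'=i+1}^{t-2}\sum_{u,s,z}\gamma[i\to t'][q,x\to u,y]\,\gamma[t'\to t-1][u,y\to s,z]\,\Delta[t][s,z\to r,\varepsilon],
\end{aligned}\tag{1}
$$

$$
\alpha[t][r,y]=\sum_{i=-1}^{t-1}\sum_{q,x}\alpha[i][q,x]\,\gamma[i\to t][q,x\to r,y].\tag{2}
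$$

The only nonzero initial values are $\alpha[-1][q_0,\bot]=\gamma[-1\to0][q_0,\bot\to q_0,\bot]=1$. The reading is $\mathbf r_t=\alpha[t]/Z_t$, where $Z_t$ is the sum of the entries of $\alpha[t]$. We take $0/0=0$, and we call the entries $\gamma[\cdot\to t]$ *column* $t$.

The network *recognizes* $L$ if, after reading $w\cdot\texttt{EOS}$, a two-layer sigmoid MLP applied to $\mathbf h_{|w|+1}$ outputs more than $\frac12$ exactly when $w\in L$.

### 2.2 Bounded precision

Finite-precision expressivity depends on the arithmetic (Nowak et al., 2026), so we specify ours. A *format* is a finite set $F\subset\mathbb R$ containing 0 and 1, together with a function that rounds each real to a nearest element of $F$. Let $f_{\min}$ be its least positive element and $f_{\max}$ its greatest.

The stored quantities are $\mathbf h_t$, $\mathbf c_t$, $\Delta[t]$ and the table. Each is computed exactly from previously stored quantities and then rounded. The parameters are fixed finite reals, which need not lie in $F$. We consider two ways to store the table.

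**Direct evaluation** stores $\gamma$ and $\alpha$. We require that, on every input, no entry overflows or underflows: its value before rounding is 0 or lies in $[f_{\min},f_{\max}]$.

**Normalized evaluation** applies to every network and permits underflow. It stores
$$\hat\gamma[i\to t][q,x\to r,y]=\alpha[i][q,x]\,\gamma[i\to t][q,x\to r,y]/Z_t,$$
and $\mathbf r_t[r,y]$ is the sum of these stored entries over $i,q,x$. To compute a column, we use (1) with $\hat\gamma$ in place of $\gamma$, multiplying the push term by $\mathbf r_{t-1}[q,x]$ and dividing each pop term by $\mathbf r_{t'}[u,y]$. We then divide the column by its sum and round it. Without rounding, this gives the same readings as (1) and (2).

Below, *bounded precision* means either of these evaluations, in some format. Our upper bound does not cover implementations that round every partial sum or let the unnormalized table underflow.

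## 3 Recognition power

In this section, we identify the languages recognized at bounded precision. The matching machine adds one immutable node to its memory for each input symbol.

**Definition 1.** A *pointer automaton* has a finite label set $\Lambda$, a set of accepting labels, a degree $d$ and a radius $k\ge1$. After $t$ symbols, its memory consists of nodes $0,\dots,t$, each with a label and $d$ outgoing edges. Node 0 has a fixed label used by no other node, and its edges are loops.

For a path $\pi\in\{1,\dots,d\}^*$, let $v\cdot\pi$ be the node reached from $v$. The *view* from $v$ gives the labels of the nodes $v\cdot\pi$ with $|\pi|\le k$ and says which of these nodes coincide.

From $w_t$ and the view from $t-1$, the automaton determines the label $\ell_t$ of node $t$ and paths $\pi_1,\dots,\pi_d$ of length at most $k$. Edge $j$ of node $t$ leads to $(t-1)\cdot\pi_j$. The automaton accepts $w$ if $\ell_{|w|}$ is accepting. It is *equality-free* if it uses only the labels in its views.

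Equality-free pointer automata are the *scaffolding automata* of Loff et al. (2020), with the control state, missing edges and self-loops recorded in the labels. By their Theorem 16, these recognize exactly the reversals of languages with parsing expression grammars (PEGs).

It is easier to describe such automata as *pure programs* (cf. Pippenger, 1997). A pure program has finitely many variables, which point to immutable records. Each record has a tag from a finite set and boundedly many pointer fields. In one step, the program can read a tag or field, or create a record.

A pure program that takes $O(1)$ steps per symbol yields an equality-free pointer automaton. Node $t$ packs together the variables and the records created at time $t$. Its label holds the control state, the tags, and the position of each pointer's target within the target's node. Its edges identify the older nodes pointed to. Everything read in $O(1)$ steps lies within a bounded radius.

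**Theorem 1.** *The following are equivalent for a language $L$.*

1. *A pointer automaton recognizes $L$.*
2. *An RNS-RNN recognizes $L$ under direct evaluation in some format.*
3. *An RNS-RNN recognizes $L$ under normalized evaluation in some format.*

*A binary fixed-point format suffices in 2 and 3. If the automaton is equality-free, then an RNS-RNN also recognizes $L$ in exact arithmetic, with parameters allowed to be $\pm\infty$ as in DuSell & Chiang (2023).*

*Proof sketch.* At bounded precision, only boundedly many entries of a column can affect later readings. We store the column as a node and each index $i$ as a pointer.

Conversely, we make each PDA state hold one node, represented as a weighted set of stacks. The top symbol of a stack names a path out of the node, and the remainder represents the node at the end of that path. Pushing from several states into one creates a node, and popping a chosen symbol follows a path. Rounding provides the equality test, because two contributions are rounded together exactly when they point to the same timestep. See Appendix A for the full proof. ∎

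## 4 Non-context-free languages

We now show how far this class extends beyond the CFLs, using the higher-order stacks of Maslov (1976).

**Definition 2.** An order-0 stack is a symbol from a finite alphabet, and its operations overwrite that symbol. An order-$j$ stack is a nonempty sequence of order-$(j-1)$ stacks. Its operations are:

- any order-$(j-1)$ operation, applied to the last element;
- $\mathrm{push}_j$, which duplicates the last element;
- $\mathrm{pop}_j$, which deletes the last element and applies only if another remains.

A *deterministic order-$n$ PDA* has a finite control and an order-$n$ stack. For each state and top symbol, it has either one $\varepsilon$-move or at most one move per input symbol. A move changes the state and performs one operation, and the run stops if that operation does not apply. The automaton accepts $w$ if it reaches an accepting state having read exactly $w$.

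Order 1 gives the deterministic CFLs, and order 2 gives the deterministic version of the automata for indexed languages. We do not include the collapse operation.

**Theorem 2.** *For every $n$, the language of every deterministic order-$n$ PDA is recognized by an equality-free pointer automaton. It is therefore recognized by an RNS-RNN in each of the three senses of Theorem 1, with one timestep per input symbol.*

*Proof sketch.* Order-$n$ stacks can be described by starting with a finite graph and, $n$ times, unfolding it into a tree and adding edges definable in monadic second-order logic (MSO). This is the viewpoint of Caucal (2002) and Carayol & Wöhrle (2003). A whole sequence of $\varepsilon$-moves is then one MSO-definable jump.

We prove that the ability to make such jumps in constant time survives unfolding. A jump in the tree may traverse a path far too long to write down. However, that path is determined by its two endpoints in the graph below and a bounded amount of further information. We store only this description and split it on demand. A bounded-height data structure lets us concatenate and split lists of these descriptions in constant time. See Appendix B for the full proof. ∎

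Constant-time navigation was known for finite grammar-compressed trees (Lohrey et al., 2018), as was constant-time maintenance of a regular property under updates at the ends of a string (Ganardi et al., 2022). We know of no earlier real-time simulation of higher-order PDAs with $\varepsilon$-moves. Apart from neural networks, Theorem 2 implies that their languages are recognizable in linear time on a random-access machine, and that their reversals have PEGs.

Theorem 2 covers the deterministic version of *embedded* PDAs, the automata for tree-adjoining languages (Vijay-Shanker, 1987). Such an automaton keeps a sequence of stacks, rewrites the top symbol of the top stack, inserts fixed stacks next to the top stack, and discards empty stacks.

A deterministic order-2 PDA simulates this by ignoring, in each stack, everything under the last marker $\#$. To insert $s$ above the top stack, it duplicates that stack and pushes $\#s$. To insert $s$ below, it pushes $\#s$, duplicates the stack, and removes $\#s$ from the copy. It discards a stack when $\#$ is on top.

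Pointer automata are closed under Boolean operations by the product construction, and they simulate real-time multitape Turing machines using linked lists. Such machines recognize $\{ww\mid w\in\{0,1\}^*\}$ (Seiferas & Galil, 1977), so bounded-precision RNS-RNNs do too. DuSell & Chiang (2023) found that no model learned this language and suggested that several nondeterministic stacks might be needed. For expressivity, one suffices.

## 5 Limits of bounded precision

We next show that the guarantee for all CFLs does not survive rounding. The argument is that of Kim & Park (2026) for scaffolding automata. We repeat it to check that equality tests do not affect it.

**Proposition 3.** *Some linear CFL is recognized by no RNS-RNN under direct or normalized evaluation, in any format.*

*Proof.* Let $L$ consist of the strings
$$U\,\#\,i^R s^R\,\#\,V\,\texttt{c}\,x\,i,$$
where $U,V\in\{0,1,\texttt a,\texttt b,\#\}^*$, $i\in\{\texttt a,\texttt b\}^*$, and $s,x\in\{0,1\}^*$ have equal length and odd inner product. A linear grammar generates $L$ from the outside in, keeping the parity in its nonterminal.

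Consider the problem of preprocessing $s_1,\dots,s_{n^2}\in\{0,1\}^n$, receiving $x\in\{0,1\}^n$ through $n$ one-bit updates, and then answering a query $j$ with $\langle s_j,x\rangle\bmod 2$. Ko (2026, Theorem 1.1) proved that, with cells of $\Theta(\log n)$ bits and $O(1)$ cell probes per update, queries need $\Omega((\log n/\log\log n)^2)$ probes.

Suppose a pointer automaton recognized $L$. Choose distinct names $i_j$ of length $O(\log n)$. Preprocess by running the automaton on $\#i_1^Rs_1^R\#\cdots\#i_{n^2}^Rs_{n^2}^R\#\texttt c$. Feed it one symbol per update, and feed it $i_j$ to answer query $j$. Each node occupies $O(1)$ cells, and nodes can be compared by address. Updates then take $O(1)$ probes and queries take $O(\log n)$, a contradiction. Theorem 1 completes the proof. ∎

Deterministic differentiable stacks fail much earlier. In a superposition stack (Joulin & Mikolov, 2015), each new cell is computed from the controller's output and the old contents of that cell and its neighbors. The counting argument of Rosenberg (1967) shows that even order 1 of Theorem 2 is then out of reach.

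**Proposition 4.** *Some deterministic CFL is recognized by no real-time RNN with finitely many superposition stacks whose stored numbers lie in a finite format.*

*Proof.* The decisions on all continuations of length at most $2m$ depend only on the controller's state and the top $2m+1$ cells of each stack. These have $2^{O(m)}$ possible values. Now consider the deterministic CFL
$$\{\texttt a^{i_r}\texttt b\cdots\texttt a^{i_1}\texttt b\,\texttt c^j\texttt a^{i_j}\mid 1\le j\le r,\ i_1,\dots,i_r\ge1\}.$$
The $m^m$ prefixes $\texttt a^{i_m}\texttt b\cdots\texttt a^{i_1}\texttt b$ with $1\le i_j\le m$ are pairwise distinguished by such continuations. ∎

## 6 Conclusion

Under the two evaluations studied here, bounded-precision RNS-RNNs are exactly real-time pointer machines with immutable memory. They miss a linear CFL but recognize every deterministic higher-order pushdown language. Our constructions have very large constants and say nothing about learnability. We leave open whether equality tests enlarge the class, whether Theorem 2 extends to collapsible stacks, and whether RNS-RNNs in exact arithmetic recognize all tree-adjoining languages.

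## A Proof of Theorem 1

### A.1 From RNS-RNNs to pointer automata

Under direct evaluation, call $\gamma[i\to t][q,x\to r,y]$ *live* if both it and $\alpha[i][q,x]$ are nonzero. A live entry contributes at least $f_{\min}^2$ to (2). Since there is no overflow, a column has at most $|Q||\Gamma|f_{\max}/f_{\min}^2$ live entries.

Only live entries contribute to (2), and only live entries are needed to compute new live entries. Indeed, suppose $\alpha[i][q,x]>0$. The first factor of a nonzero replacement or pop term in (1) is then live. In a pop term, the absence of underflow gives $\alpha[t'][u,y]>0$, so the second factor is live too.

Under normalized evaluation, call an entry live if it is nonzero. It was at least $f_{\min}/2$ before rounding, when its column summed to 1. So a column has at most $2/f_{\min}$ live entries.

In both cases, we let the label of node $t$ contain $\mathbf h_t$, $\mathbf c_t$, the vector $\alpha[t]$ if it is stored, and a list of the live entries of column $t$. For each entry, the list gives $q,x,r,y$, the value, and whether $i=-1$. If $i\ge0$, an edge associated with the entry leads to node $i$. A flag distinguishes node 0. There are finitely many labels, and the degree is bounded.

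The label of $t-1$ and the symbol $w_t$ determine $\mathbf h_t$, $\mathbf c_t$ and $\Delta[t]$. Every relevant term of (1) uses only column $t-1$ and columns $t'$ at distance 1 from node $t-1$. Its index $i$ is either $-1$ or a node within distance 2. The view of radius 2 thus gives all these terms, all the required values of $\alpha$ or $\mathbf r$, and which terms share an index $i$. It therefore determines the new node.

Finally, the label of node $|w|$ determines the network's response to $\texttt{EOS}$. This proves that 2 and 3 each imply 1. ∎

### A.2 From pointer automata to RNS-RNNs

Fix a pointer automaton. By adding an edge, we may assume that $d\ge2$ and that edge 1 of every node leads to node 0.

Let $\lambda$ be the empty path, $P$ the set of paths of length at most $2k$, and $P^+$ the set of nonempty paths of length at most $k$. Choose powers of two $\omega_\pi$, for $\pi\in P^+$, that sum to 1. Each is at most $\frac12$.

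The PDA's states are the paths in $P$, a *test state* for each two-element subset of $P^+$, and a *sink*. The initial state is $\lambda$, and $\Gamma=\{\bot\}\cup(\Lambda\times P^+)$.

Let $Z>4|Q|$ be a power of two. The format consists of the multiples of $2^{-b}$ in $[-2^b,2^b]$, where $b$ is sufficiently large. Put $\delta=2^{-b}$ for direct evaluation and $\delta=Z2^{-b}\le1$ for normalized evaluation.

Suppose the automaton chooses $\ell_t$ and $\pi_1,\dots,\pi_d$ at time $t$. For a nonempty path $\rho=j\rho'\in P$, define $\mu_t(\rho)=\pi_j\rho'$ if $t\ge2$, and $\mu_1(\rho)=\lambda$. Then
$$t\cdot\rho=(t-1)\cdot\mu_t(\rho),\qquad |\mu_t(\rho)|\le|\rho|+k-1.$$
The nonzero weights at time $t$ are as follows, where $x$ ranges over $\Gamma$ and $\ell$ over $\Lambda$.

- **Build.** For $\pi\in P^+$, the push $\mu_t(\pi),x\to\lambda,x(\ell_t,\pi)$ has weight $\omega_\pi$.
- **Copy.** For nonempty $\rho\in P$ with $|\mu_t(\rho)|\le2k$, the replacement $\mu_t(\rho),x\to\rho,x$ has weight 1.
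- **Follow.** For every other nonempty $\rho\in P$, write $\mu_t(\rho)=\nu\pi$ with $|\nu|=2k$ and $\pi\in P^+$. The pop $\nu,(\ell,\pi)\to\rho,\varepsilon$ has weight $1/\omega_\pi$, and the replacement $\nu,\bot\to\rho,\bot$ has weight 1.
- **Test.** A test state $T=\{\rho,\rho'\}$ is *active* if neither $t\cdot\rho$ nor $t\cdot\rho'$ is 0. In that case, add $3\delta/(2\omega_1)$ to the weight of $\mu_t(\rho),(\ell,1)\to T,\bot$, and do the same for $\rho'$.
- **Pad.** If $J$ tests are active, the replacement $\lambda,x\to\mathrm{sink},\bot$ has weight $Z-|P|-3\delta J$, which is at least 1.

All these weights belong to the format. No transition leaves a test state or the sink.

Say that state $\rho$ *holds* node $v$ at time $t$ if the nonzero entries of column $t$ that end in state $\rho$ are exactly
$$
\begin{aligned}
\gamma[-1\to t][\lambda,\bot\to\rho,\bot]&=1&&\text{if }v=0,\\
\gamma[v-1\to t][\mu_v(\pi),x\to\rho,(\ell_v,\pi)]&=\omega_\pi\quad(\pi\in P^+,\ x\in\Gamma)&&\text{if }v\ge1.
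\end{aligned}
$$
At time 0, state $\lambda$ holds node 0.

**Lemma 5.** *In exact arithmetic, at each time $t\ge1$, every $\rho\in P$ holds $t\cdot\rho$. A state holding 0 has $\alpha$-weight 1 on $\bot$. A state holding $v\ge1$ has $\alpha$-weight $\omega_\pi$ on each $(\ell_v,\pi)$. All its other $\alpha$-weights are zero.*

*Proof.* We use induction on $t$. Build makes $\lambda$ hold $t$, and Copy reproduces the entries of its source.

For Follow, let $\nu$ hold $v$ at time $t-1$. If $v=0$, only the replacement contributes, and $\rho$ holds $0=t\cdot\rho$. If $v\ge1$, only the pop term with $t'=v-1$ and $u=\mu_v(\pi)$ contributes. Its last two factors have product 1, so
$$\gamma[i\to t][q,x\to\rho,y]=\gamma[i\to v-1][q,x\to\mu_v(\pi),y].$$
At time $v-1$, state $\mu_v(\pi)$ holds $v\cdot\pi=t\cdot\rho$, as required. The claims about $\alpha$ follow from (2), since by induction every state holding a node has total weight 1. ∎

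**Lemma 6.** *Under either evaluation, $\mathbf r_t$ determines the view from $t$ and the labels of $t\cdot\rho$ for all $\rho\in P$. Direct evaluation never overflows or underflows.*

*Proof.* Consider an active test $\{\rho,\rho'\}$, and let $v=t\cdot\rho$. At time $t-1$, state $\mu_t(\rho)$ holds $v$. Since $v\cdot1=0$, this state has exactly one live entry with top symbol $(\ell_v,1)$. That entry starts at $(i,q,x)=(v-1,\mu_v(1),\bot)$, where $\alpha=1$. So $\rho$ contributes $3\delta/2$ to one live entry of the test state, and so does $\rho'$. They contribute to the same entry exactly when $t\cdot\rho=t\cdot\rho'$.

Before rounding, the total $\alpha$-weight is therefore $|P|+3\delta J+(Z-|P|-3\delta J)=Z$. Hence normalized evaluation amounts to rounding each product $\alpha[i]\gamma[i\to t]$ to a multiple of $\delta$ and dividing by $Z$. For large $b$, induction on $t$ shows that both evaluations store the entries for states in $P$ exactly. Rounding in the remaining states has no later effect on the table.

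If $t\cdot\rho=t\cdot\rho'$, the test state has weight $3\delta$. Otherwise its two entries are both rounded to $\delta$ or both to $2\delta$, giving weight $2\delta$ or $4\delta$. The reading reveals this weight as a ratio to the total weight of state $\lambda$.

By Lemma 5, the reading also reveals the stated labels, and these decide equality with node 0. For $t\ge1$, node $t$ differs from $t\cdot\rho$ whenever $\rho\neq\lambda$. The reading at time 0 is recognizable because only state $\lambda$ occurs in it. Thus the whole view is determined.

Under direct evaluation, nonzero values for test states lie in $[\delta,4\delta]$. All other nonzero values lie between two positive constants independent of $b$. So all are in range. ∎

By Lemma 6, the required $\Delta[t]$ is a function of $(w_t,\mathbf r_{t-1})$, and acceptance is a function of $\mathbf r_{|w|}$. Only finitely many readings occur. It remains to implement these functions with an LSTM.

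Let $X$ be the finite set of LSTM inputs that occur, each consisting of a one-hot symbol (possibly $\texttt{EOS}$) and a reading. Choose a linear functional $\phi$ whose values at distinct points of $X$ differ by at least 2. For each $\xi\in X$, use one unit with no recurrent weights. On input $\mathbf x$, its input, output and forget gates are
$$\sigma\big(\beta(\phi(\mathbf x)-\phi(\xi)+1)\big),\qquad\sigma\big(\beta(\phi(\xi)-\phi(\mathbf x)+1)\big),\qquad\sigma(-\beta),$$
where $\sigma$ is the logistic function. Its candidate value is the constant $\operatorname{artanh}\frac12<1$.

As $\beta\to\infty$, the unit's output tends to $\frac12$ if $\mathbf x=\xi$ and to 0 for every other $\mathbf x\in X$, uniformly over stored cell values. So for a large finite $\beta$, the rounded $\mathbf h_t$ is exactly half of a one-hot vector.

Set $\mathbf b_{\rm a}=\mathbf 0$. In column $\xi$ of $\mathbf W_{\rm a}$, put $2\log a$ for a desired weight $a>0$ and $-\beta$ for a desired weight 0. For large $\beta$, the rounded weights are exactly as required. The MLP outputs $\sigma(\sigma(\mathbf a\cdot\mathbf h)-\frac12)$, where $\mathbf a_\xi=1$ if the reading in $\xi$ is accepting and $\mathbf a_\xi=-1$ otherwise. This proves that 1 implies 2 and 3.

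For an equality-free automaton, omit Test and Pad and take $\beta=\infty$, with $0\cdot\infty=0$. Lemma 5 then gives the claim about exact arithmetic. ∎

## B Proof of Theorem 2

Throughout this appendix, "constant time" means a worst-case bounded number of steps of a pure program. We use the result of Kaplan & Tarjan (1999) that pure programs can implement deques with constant-time concatenation and constant-time insertion and removal at both ends. Since records are immutable, no operation destroys its arguments.

### B.1 Sequences with concatenation and search

Fix a finite monoid $M$ and a finite set of *kinds*, each with a value in $M$. An *item* consists of a kind and a pointer to arbitrary data. The value $[W]$ of a sequence of items is the product of the values of their kinds. If $W=UeV$ and item $e$ has kind $\kappa$, the *profile* of that position is $([U],\kappa,[V])$.

The following structure is modeled on the factorization forests of Simon (1990).

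**Lemma 7.** *Sequences can be represented so that each of the following takes constant time:*

- *creating a sequence of at most one item;*
- *computing the value of a sequence;*
- *concatenating two sequences;*
- *given $W$ and a profile, returning some factorization $(U,e,V)$ with that profile, or reporting that there is none.*

*Proof.* The empty sequence is a trivial special case, so we consider nonempty ones.

Write $m\preceq n$ if $m\in MnM$, and $m\sim n$ if $m\preceq n\preceq m$. In a finite monoid, $xn\sim n$ implies $n\in Mxn$, and $nx\sim n$ implies $n\in nxM$ (see Pin, 1986). Consequently:

$(*)$ If $xn\sim n$, then left multiplication by $x$ is injective on $nM$. The symmetric statement holds on the right.

*Ranks.* Call a profile $(m,\kappa,m')$ of $W$ *central* if $m\sim m'\sim[W]$. The *rank* of $W$ is the pair
$$\big(\,|\{n:[W]\preceq n\}|,\ \text{number of distinct central profiles of }W\,\big),$$
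ordered lexicographically. There are finitely many ranks. We claim:

$(**)$ If $W'=XWY$, then $\operatorname{rank}W\le\operatorname{rank}W'$. If the ranks are equal, then $[W]\sim[W']$, and every central profile of $W'$ occurs inside this occurrence of $W$.

Since $[W']\preceq[W]$, the first coordinate cannot decrease, and it is unchanged only if $[W']\sim[W]$. In that case, a position with central profile $(m,\kappa,m')$ in $W$ has profile $([X]m,\kappa,m'[Y])$ in $W'$. This profile is central, because $[W']\preceq[X]m\preceq m$, and symmetrically on the right. Moreover, $m\in[W]M$, $m'\in M[W]$, and $[X][W]\sim[W]\sim[W][Y]$. By $(*)$, this map between central profiles is injective. If the ranks are equal, it is bijective. This proves $(**)$.

*Representation.* A sequence of rank $R$ is stored as its value, its rank, and a nonempty deque of *blocks* whose concatenation is the sequence. Each block has rank $R$ and is a list of one to three *pieces*. A piece is a single item or a recursively represented sequence of rank less than $R$. The nesting depth is thus bounded.

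We can detach the first block from $W=B_1\cdots B_j$, for $j\ge2$, in constant time. The remainder has rank $R$ by $(**)$. Since $[B_1][B_2]\sim[B_2]$, property $(*)$ identifies its value as the unique $m\in[B_2]M$ with $[B_1]m=[W]$. Detaching the last block is symmetric.

*Exposing profiles.* Every profile of $W$ occurs in its first or last block. Indeed, a position outside these blocks has a whole block on each side, so its profile is central and also occurs in $B_1$ by $(**)$.

Detach the first or last block, choose one of its pieces, and recurse into that piece unless it is an item. There are boundedly many ways to do this. Each expresses $W$ as a bounded list of represented sequences and items, with one item distinguished.

The profile of a position in $W$ is determined by its profile within its piece and the values on either side of the piece. By induction on rank, every profile of $W$ is therefore exposed by one of these lists. So we can compute the set of profiles of $W$ in constant time. From such sets and from values, we can compute the rank of a concatenation before constructing it.

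*Concatenation.* Let $R$ be the rank of $W_1W_2$. If both sequences have rank $R$, concatenate their deques. If neither does, make one block with pieces $W_1,W_2$.

Otherwise, by symmetry, only $W_1$ has rank $R$. Append $W_2$ as a piece to its last block, which keeps rank $R$ by $(**)$. If that block has at most three pieces, we are done. Suppose it has four, $E_1,\dots,E_4$. If $E_1E_2$ and $E_3E_4$ both have rank $R$, make them two blocks. If one pair has smaller rank, concatenate it recursively into one piece. The recursion lowers the rank, so it takes constant time.

Finally, to search for a profile, expose it and concatenate the bounded lists on either side of the distinguished item. ∎

### B.2 Navigating an unfolding

A *graph* $G$ has a possibly infinite vertex set, a root, finitely many unary predicates, and a total function $v\mapsto va$ for each letter $a$ of a finite alphabet $A$. A path is given by a start vertex and a word over $A$. The *unfolding* of $G$ is the graph on $A^*$ with root $\lambda$ and functions $u\mapsto ua$, in which a word has the predicates of the vertex it reaches from the root of $G$.

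**Definition 3.** A graph is *navigable* if the following holds for every $k$ and every finite collection of MSO formulas, consisting of *tests* $\psi(x_1,\dots,x_k)$ and *jumps* $\varphi(x_1,\dots,x_k,y)$. A pure program can maintain representations of $k$-tuples of vertices, starting from a fixed representation of $(\mathrm{root},\dots,\mathrm{root})$, and can do each of the following in constant time:

- evaluate a test;
- replace any $x_i$ by the vertex $y$ satisfying a jump, whenever exactly one such $y$ exists.

Finite graphs are navigable. Navigability is also preserved by adding MSO-definable functions and predicates, since their definitions can be substituted into the formulas.

**Lemma 8.** *The unfolding of a navigable graph $G$ is navigable.*

*Proof.* Fix $k$ and the formulas. Regard the formulas as sentences about a tree with $k+1$ unary marks, and let $r$ bound their quantifier depth. The *type* of a rooted marked tree is its equivalence class with respect to MSO sentences of depth at most $r$. There are finitely many types. We use two standard facts.

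1. The type of a tree is determined by the predicates and marks at its root and the types of its immediate subtrees, indexed by $A$. This is the composition theorem for MSO (see Makowsky, 2004).
2. For each type, the set of vertices of $G$ from which the unmarked unfolding has that type is MSO-definable in $G$ (Courcelle & Walukiewicz, 1998).

*Values of paths.* The *color* $c(v)$ of a vertex lists its predicates and, for each $a\in A$, the type of the unmarked unfolding from $va$. By fact 2, colors are definable in $G$. By fact 1, each color $c$ and letter $a$ give a map $f_{c,a}$ on types. It computes the type of a tree with root color $c$ from the type of its $a$-subtree, when all marks lie in that subtree.

Define the *value* of a nonempty path $v_0a_1v_1\cdots a_jv_j$ to be
$$\big(a_1,\ c(v_0),\ c(v_j),\ f_{c(v_1),a_2}\circ\cdots\circ f_{c(v_{j-1}),a_j}\big).$$
Concatenation of paths corresponds to the associative product
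$$(a,c,c',f)\,(b,e,e',g)=(a,\ c,\ e',\ f\circ f_{e,b}\circ g).$$
Adjoining a new identity 1 for empty paths gives a finite monoid $M$. For each $m\in M$, the relation "some path from $x$ to $y$ has value $m$" is MSO-definable in $G$, because it is reachability in the product of $G$ with $M$.

*Outlines.* Given a tuple of marked words, let $S$ be the set of their prefixes. Call a word *key* if it is empty, is marked, or has at least two children in $S$. The key words divide $S$ into boundedly many nonempty paths, called *segments*, which we also regard as paths in $G$.

The *outline* of the tuple consists of the shape of the tree of key words, their marks, and the value of each segment. There are finitely many outlines. Applying fact 1 from the leaves upward shows that the outline determines the type of the marked tree. It therefore determines the truth of every formula under consideration.

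*Atoms.* Call a nonempty path in $G$ an *atom* if no other path has the same endpoints and the same value. Every nonempty subpath of an atom is an atom, since an alternative to the subpath would give an alternative to the whole path.

An atom from $v$ to $v'$ with value $m$ is stored as one item. Its data is a representation, in $G$, of a triple beginning with $v,v'$. Its kind consists of $m$ and the set of triples $(m_1,m_2,m_3)$ such that $m_1m_2=m$ and some vertex $g$ has:

- a path from $v$ to $g$ of value $m_1$;
- a path from $g$ to $v'$ of value $m_2$;
- a path from $g$ of value $m_3$.

By the definition of an atom, the first two paths necessarily concatenate to the atom itself. The kind can be computed with finitely many tests in $G$.

*Representation.* We represent a tuple of words by its outline together with the following data. For each key word, we store a representation in $G$ of a triple beginning with the vertex that the word reaches. For each segment, we store a factorization into atoms, using Lemma 7. The initial tuple has one key word and no segments. Tests are answered from the outline.

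*Locating a jump.* Suppose exactly one word $y$ satisfies the jump $\varphi$. For any word $y'$, let $z'$ be its longest prefix in $S$. The *address* of $y'$ consists of the value $m$ of the path from $z'$ to $y'$, and one of the following:

- the position of $z'$ in the outline, if $z'$ is key;
- otherwise, the segment containing $z'$ and the values $m',m''\ne1$ of its parts before and after $z'$.

We consider only addresses in which $m=1$ or the first letter of $m$ leads out of $S$. This condition can be checked from the outline and $m''$.

The old outline and the address of $y'$ determine the outline obtained by marking $y'$. Hence they determine whether $y'$ satisfies $\varphi$. In particular, **no word other than $y$ has the address of $y$**.

Go through the finitely many addresses that yield the outline of some tuple satisfying $\varphi$, and check whether any word has that address. At a key word, this is a test in $G$ for a path of value $m$. Inside a segment, use Lemma 7 to search for each profile $(p,\kappa,s)$ such that $\kappa$ contains a triple $(m_1,m_2,m)$ with $pm_1=m'$ and $m_2s=m''$. One of these searches succeeds exactly when some word has the address. We thus find the address of $y$ in constant time.

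*Performing the jump.* Let $z$ be the longest prefix of $y$ in $S$, and let $g$ be the vertex it reaches in $G$. If $z$ is key, we already have a representation of $g$.

Otherwise, the search has returned an atom, a suitable triple, and the sequences on either side of the atom. Any vertex witnessing this triple produces a word with the address of $y$. That word must be $y$, so the witness must be $g$. We can therefore reach $g$ by a jump in $G$ from the atom's endpoints. Split the atom there, discard any empty part, compute the kinds of the remaining parts, and concatenate them with the two sequences. This splits the segment at $z$.

If $m\ne1$, every path from $g$ with value $m$ also produces a word with the address of $y$. So there is exactly one such path. It is an atom, and its endpoint is obtained by another jump in $G$. This atom becomes the new segment from $z$ to $y$.

Finally, move mark $i$ to $y$. If its old position is now an unmarked leaf other than the root, delete the segment leading to it. Wherever a remaining word has ceased to be key, concatenate the two adjacent segments.

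We have used boundedly many operations from Lemma 7 and boundedly many tests and jumps on triples in $G$, including jumps that copy a coordinate. These tests and jumps come from a fixed finite collection. Since $G$ is navigable, the total time is constant. ∎

### B.3 Higher-order stacks

We construct navigable graphs $G_0,G_1,\dots$ with the following properties. Each vertex of $G_j$ represents an order-$j$ stack, and the root represents the initial stack. The letters are the order-$j$ operations and act accordingly, with an inapplicable operation leaving the represented stack unchanged. The predicates give the top symbol and say which operations apply. Different vertices may represent the same stack.

The graph $G_0$ is the finite graph of stack symbols. Given $G_{j-1}$, add a loop labeled $\mathrm{push}_j$ at every vertex and unfold. Each resulting word has a unique form
$$u_0\,\mathrm{push}_j\,u_1\cdots\mathrm{push}_j\,u_l,$$
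where no $u_i$ contains $\mathrm{push}_j$. It represents $(s_0,\dots,s_l)$, where $s_i$ is the stack represented by the vertex that $u_0u_1\cdots u_i$ reaches in $G_{j-1}$.

Appending a letter performs the corresponding operation. The operation $\mathrm{pop}_j$ applies exactly when $l\ge1$, and then it removes the suffix $\mathrm{push}_j\,u_l$. This condition and this function are MSO-definable in the unfolding. Adding them gives $G_j$, which is navigable by Lemma 8.

Now fix a deterministic order-$n$ PDA and regard it as running on $G_n$. For states $q,q'$ and an input symbol $a$, let $\varphi_{q,a,q'}(x,y)$ say that some $\varepsilon$-moves, followed by one move reading $a$, lead from $(q,x)$ to $(q',y)$. Let $\psi_q(x)$ say that zero or more $\varepsilon$-moves lead from $(q,x)$ to an accepting state. Both are MSO-definable, using reachability in the product of $G_n$ with the finite control. By determinism, for each $(q,x,a)$ at most one pair $(q',y)$ satisfies $\varphi_{q,a,q'}(x,y)$.

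A pure program keeps the state $q$ and a representation of $x$. On reading $a$, it tests $\exists y\,\varphi_{q,a,q'}(x,y)$ for each $q'$ and makes the corresponding jump. If every test fails, the PDA is stuck or makes $\varepsilon$-moves forever, and the program rejects from then on. Otherwise, it accepts the prefix read so far exactly when $\psi_q(x)$ holds for the updated $q$ and $x$. The empty string is decided by the same test on the initial configuration.

The program takes constant time per symbol, so it yields an equality-free pointer automaton. Theorem 1 supplies the RNS-RNNs. ∎
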